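\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\V}{\mathbb{V}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title{Robustness of the BSDE Loss for Linear PDEs\\ by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Kolmogorov equations can be solved by training a neural network on a loss derived from a backward stochastic differential equation (BSDE). Richter and Berner proved that this loss is robust: with $K$ samples, its gradient estimator has variance zero at the solution and variance $O(\varepsilon^2/K)$ at distance $\varepsilon$ from it. Their proof rests on the Burkholder--Davis--Gundy inequality. We show that it suffices to apply It\^o's formula to a fourth power divided by time and to complete a square. Neither a martingale moment inequality nor a Gronwall lemma is needed. The argument gives the full statement, with a constant at least four times smaller, and allows for unbounded coefficients.
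\end{abstract}

\section{Introduction}

In this paper we give a short, self-contained proof that the BSDE loss for linear Kolmogorov equations is robust, a result of \citet{RB}.

A partial differential equation (PDE) in high dimensions can be turned into a learning problem by testing a candidate solution along the paths of a stochastic differential equation (SDE). The gradients used in training are then random, and their noise limits the accuracy that can be reached. Richter and Berner compared two losses from this point of view. For the Feynman--Kac loss the noise persists at the solution. For the BSDE loss it vanishes there, and nearby its standard deviation is at most proportional to the approximation error. This bound, their Proposition~2.7, is the result we regard as their main theorem. Their other propositions are exact identities, which we also derive.

The bound is a statement about fourth moments of a process $\mathrm dM_s=a_s\cdot\mathrm dW_s$. Our proof rests on the observation that the drift of $M_s^4/(T+s)$ equals $9\|a_s\|^4$ minus a square. The contributions are the following:
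\begin{itemize}
\item This identity replaces three steps of the original proof: splitting off the initial value, the Burkholder--Davis--Gundy (BDG) inequality, and H\"older's inequality in time. From stochastic calculus we use only It\^o's formula and the fact that an It\^o integral with bounded quadratic variation has mean zero.
\item The constant improves from $32(1+36TI)$ to $8(1+9TI)$, where $I$ is the moment of the diffusion defined in \eqref{eq:constant}.
\item The same tools show that $I$ is finite, which the original proof leaves implicit. We need neither ellipticity nor bounded coefficients.
\end{itemize}

\subsection{Related Work}
The Feynman--Kac loss comes from \citet{Beck}, and deep learning with BSDE losses from \citet{EHJ}. Objectives containing the It\^o integral also appear in \citet{GLW} and \citet{ZHL}. Robustness at the solution was formalized by \citet{NR} and studied for regression schemes by \citet{RSN}. The closest work is \citet{RB}, which contains the only earlier proof of the stability bound known to us. We keep its reduction of the problem to fourth moments.

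Moment bounds for It\^o integrals are classical. The usual proof of the BDG inequality combines It\^o's formula with the inequalities of Doob and H\"older \citep[see][]{KS}, and another uses Hermite polynomials \citep[see][]{Lang}. \citet{Zakai} uses H\"older's inequality and a nonlinear Gronwall lemma, as do \citet{HHM} and \citet{PR}. In particular, the inequality in Lemma~\ref{lem:square} is not new: it is of Zakai's type and follows from Theorem~1.1 of \citet{HHM}. The general techniques behind our proof are also known. Deriving a martingale inequality from a special function is the method of \citet{Burk}. Absorbing a term by an integrating factor and Young's inequality is common in a priori estimates \citep{EPQ,HJ}, and our bound on $I$ is a standard Lyapunov argument \citep{Khas}. What we add is the observation that, with the factor $1/(T+s)$, the robustness estimate comes down to one pointwise identity.

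\subsection{Notation}
We fix $T>0$, a filtration $(\mathcal F_t)$ satisfying the usual conditions, and a $d$-dimensional $(\mathcal F_t)$-Brownian motion $W$. Expectation and variance are written $\E$ and $\V$, with $\V[A]=\infty$ if $A$ is not square integrable. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The starting point $(\xi,\tau)\in\R^d\times[0,T]$ is $\mathcal F_0$-measurable, so that $\tau$ is a stopping time. All processes are defined on $[\tau,T]$ and are continuous and adapted. If $\mathrm dY_s=\mu_s\dd s+z_s\cdot\mathrm dW_s$, we call $\mu$ the \emph{drift} of $Y$.

\section{SDE-Based Losses and Their Robustness}

Let $b$ and $\sigma$ be continuous functions on $\R^d\times[0,T]$ with values in $\R^d$ and $\R^{d\times d}$. Let $V\in C^{2,1}(\R^d\times[0,T],\R)$ solve
\begin{equation}\label{eq:pde}
(\partial_t+L)V=0,\qquad V(\cdot,T)=g,\qquad
L\coloneqq\frac12\sum_{i,j=1}^d(\sigma\sigma^\top)_{ij}\partial_{x_i}\partial_{x_j}+b\cdot\nabla_x,
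\end{equation}
and let $X$ solve
\[
\mathrm dX_s=b(X_s,s)\dd s+\sigma(X_s,s)\dd W_s,\qquad X_\tau=\xi .
\]
The growth conditions that we need are stated as Assumption~\ref{ass} in Appendix~\ref{app}. They are implied by those of \citet{RB}.

Let $\mathcal U$ be the space of continuous real functions on $\R^d\times[0,T]$ with continuous spatial gradient. For $u\in\mathcal U$, put
\[
\Delta_u\coloneqq g(X_T)-u(\xi,\tau),\qquad
S_u\coloneqq\int_\tau^T(\sigma^\top\nabla_xu)(X_s,s)\cdot\mathrm dW_s .
\]
The mean squared error, the Feynman--Kac loss and the BSDE loss are
\[
\mathcal L_{\mathrm{Eval}}(u)\coloneqq\E\big[(V-u)(\xi,\tau)^2\big],\qquad
\mathcal L_{\mathrm{FK}}(u)\coloneqq\E\big[\Delta_u^2\big],\qquad
\mathcal L_{\mathrm{BSDE}}(u)\coloneqq\E\big[(\Delta_u-S_u)^2\big].
\]
We keep the initial value and the stochastic integral together in the process
\[
M^v_s\coloneqq v(\xi,\tau)+\int_\tau^s(\sigma^\top\nabla_xv)(X_r,r)\cdot\mathrm dW_r,
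\]
which is linear in $v\in\mathcal U$. By It\^o's formula and \eqref{eq:pde} we have $V(X_s,s)=M_s^V$, and in particular $g(X_T)=M^V_T$. Hence, almost surely,
\begin{equation}\label{eq:residual}
\Delta_u=(V-u)(\xi,\tau)+S_V,\qquad \Delta_u-S_u=M_T^{V-u}.
\end{equation}
To pass from drifts to expectations we use the following standard fact.

\begin{lemma}[Drift comparison]\label{lem:drift}
If $Y\ge0$ is an It\^o process whose drift is bounded above by a process $f\ge0$, then
\[
\E[Y_T]\le\E[Y_\tau]+\E\int_\tau^Tf_s\dd s .
\]
\end{lemma}
\begin{proof}
Write $\mathrm dY_s=\mu_s\dd s+z_s\cdot\mathrm dW_s$ and $T_n\coloneqq T\wedge\inf\{s\ge\tau:\int_\tau^s\|z_r\|^2\dd r\ge n\}$. The stochastic integral up to $T_n$ has mean zero, so the right-hand side bounds $\E[Y_{T_n}]$. Almost surely $T_n=T$ for large $n$, and Fatou's lemma gives the claim.
\end{proof}

The next lemma is the core of the proof.

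\begin{lemma}[Completing the square]\label{lem:square}
If $\mathrm dM_s=a_s\cdot\mathrm dW_s$, then
\[
\E\big[M_T^4\big]\le2\E\big[M_\tau^4\big]+18T\E\int_\tau^T\|a_s\|^4\dd s .
\]
\end{lemma}
\begin{proof}
By It\^o's formula, $Y_s\coloneqq M_s^4/(T+s)$ has drift
\begin{equation}\label{eq:square}
\frac{6M_s^2\|a_s\|^2}{T+s}-\frac{M_s^4}{(T+s)^2}
=9\|a_s\|^4-\left(\frac{M_s^2}{T+s}-3\|a_s\|^2\right)^2\le9\|a_s\|^4 .
\end{equation}
Apply Lemma~\ref{lem:drift}, noting that $Y_T=M_T^4/(2T)$ and $Y_\tau\le M_\tau^4/T$.
\end{proof}

\subsection{Estimators at the Solution}
The estimators $\mathcal L^{(K)}_{\mathrm{FK}}(u)$ and $\mathcal L^{(K)}_{\mathrm{BSDE}}(u)$ are the averages of $\Delta_u^2$ and $(\Delta_u-S_u)^2$ over $K$ independent copies of $(\xi,\tau,W,X)$. Their Gateaux derivatives in a direction $\phi\in\mathcal U$ are
\[
\frac{\delta}{\delta u}\mathcal L^{(K)}(u;\phi)\coloneqq\frac{\mathrm d}{\mathrm dh}\Big|_{h=0}\mathcal L^{(K)}(u+h\phi).
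\]
If $u$ is a neural network and $\phi$ is its derivative with respect to one parameter, this is one component of the stochastic gradient.

We first collect Propositions~2.2, 2.4 and~2.6 of \citet{RB}. They can be read off from \eqref{eq:residual} and are not needed for the main result. The hypothesis in (iii) is a standing convention of that paper.

\begin{proposition}[Variances and minima]\label{prop:at}
Let $u,\phi\in\mathcal U$.
\begin{enumerate}[(i)]
\item Both $\mathcal L^{(K)}_{\mathrm{BSDE}}(V)$ and $\frac{\delta}{\delta u}\mathcal L^{(K)}_{\mathrm{BSDE}}(V;\phi)$ vanish almost surely, so their means and variances are zero.
\item We have $\V\big[\mathcal L^{(K)}_{\mathrm{FK}}(V)\big]=\frac1K\V[S_V^2]$ and $\V\big[\frac{\delta}{\delta u}\mathcal L^{(K)}_{\mathrm{FK}}(V;\phi)\big]=\frac4K\V[S_V\phi(\xi,\tau)]$.
\item If $S_u$ and $S_V$ have mean zero given $(\xi,\tau)$, then $\E\big[\mathcal L^{(K)}_{\mathrm{FK}}(V)\big]=\V[S_V]$ and
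\[
\mathcal L_{\mathrm{FK}}(u)=\mathcal L_{\mathrm{Eval}}(u)+\V[S_V],\qquad
\mathcal L_{\mathrm{BSDE}}(u)=\mathcal L_{\mathrm{Eval}}(u)+\V[S_{V-u}].
\]
Thus $V$ minimizes both losses among such $u$, with values $\V[S_V]$ and $0$. When the minimum is finite, every minimizer agrees with $V$ at $(\xi,\tau)$ almost surely.
\end{enumerate}
\end{proposition}
\begin{proof}
This is shown in Appendix~\ref{app}.
\end{proof}

\subsection{Estimators Close to the Solution}
We now state the main result, which is Proposition~2.7 of \citet{RB} with a smaller constant.

\begin{proposition}[Stability of the BSDE loss]\label{prop:main}
Let $\gamma>0$ and $\varepsilon,\kappa\ge0$, and let Assumption~\ref{ass} hold. Suppose that $u,\phi\in\mathcal U$ satisfy
\[
|(u-V)(\xi,\tau)|\le\varepsilon,\qquad|\phi(\xi,\tau)|\le\kappa
\]
almost surely, and
\[
\|\nabla_x(u-V)(x,t)\|\le\varepsilon(1+\|x\|^\gamma),\qquad
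\|\nabla_x\phi(x,t)\|\le\kappa(1+\|x\|^\gamma)
\]
on $\R^d\times[0,T]$. Then
\begin{equation}\label{eq:main}
\V\left[\frac{\delta}{\delta u}\mathcal L^{(K)}_{\mathrm{BSDE}}(u;\phi)\right]\le\frac{C\varepsilon^2\kappa^2}{K},
\end{equation}
where
\begin{equation}\label{eq:constant}
C\coloneqq8(1+9TI),\qquad I\coloneqq\E\int_\tau^T\|\sigma(X_s,s)\|_F^4\,(1+\|X_s\|^\gamma)^4\dd s .
\end{equation}
The constant $C$ is finite and does not depend on $u$, $\phi$, $\varepsilon$, $\kappa$ or $K$.
\end{proposition}
\begin{proof}
One sample of the derivative equals $-2M_T^{V-u}M_T^\phi$, and Lemma~\ref{lem:square} bounds both factors. Appendix~\ref{app} gives the details.
\end{proof}

\begin{remark}[What is saved]
For $\phi=V-u$ the left-hand side of \eqref{eq:main} equals $\frac4K\V[(M_T^{V-u})^2]$, so every proof has to control a fourth moment. The obstacle is that the drift $6M_s^2\|a_s\|^2$ of $M_s^4$ contains $M$ itself. The proofs of the BDG and Zakai inequalities mentioned above begin with It\^o's formula and then arrive at an inequality with the unknown moment on both sides. They must secure the finiteness of that moment and solve for it. In \eqref{eq:square} the derivative of the weight removes $M$ before any expectation is taken, so the proof ends after It\^o's formula and localization. The initial value needs no separate treatment either.
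\end{remark}

\begin{remark}[Size of the constant]
The proof of \citet{RB} gives $32(1+36TI)$, where we read their time integral over the interval $[\tau,T]$ on which $X$ is defined. This is between $4$ and $16$ times the constant in \eqref{eq:constant}.
\end{remark}

\section{Examples}
Assumption~\ref{ass} holds for all three diffusions in the experiments of \citet{RB}, whenever $\xi$ is bounded. The last two have unbounded coefficients and so lie outside the assumptions stated there.

\paragraph{Heat equation.} For $b=0$ and constant $\sigma$, the assumption holds with $\alpha=0$.

\paragraph{Black--Scholes model.} Here $b$ and $\sigma$ are linear in $x$, and the assumption holds with $\alpha=1$. Proposition~\ref{prop:main} applies to payoffs for which \eqref{eq:pde} has a solution in $C^{2,1}(\R^d\times[0,T],\R)$. This excludes the nondifferentiable payoff used in those experiments.

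\paragraph{Double-well dynamics.} The linearized Hamilton--Jacobi--Bellman example has $\sigma=\operatorname{Id}$ and $b=-\nabla_x\Psi$, where $\Psi(x)=\beta\sum_i(x_i^2-1)^2$ and $\beta>0$. Since $x\cdot b(x)=4\beta\sum_i(x_i^2-x_i^4)\le\beta d$, the assumption holds with $\alpha=0$.

\section{Conclusion}
The stability of the BSDE loss follows from two facts. Its residual is the final value of a process without drift, and the fourth power of such a process, divided by $T+s$, has a drift that is bounded by completing a square. This gives the theorem of Richter and Berner with fewer tools and a smaller constant. Like their theorem, it concerns continuous time and does not address the error caused by discretizing the SDE.

\appendix
\section{Assumptions and Proofs}\label{app}

Write $\rho(x)\coloneqq1+\|x\|^2$. The following assumption serves only to make $I$ finite.

\begin{assumption}[Growth and moments]\label{ass}
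There are $c>0$ and $\alpha\in\{0,1\}$ such that $\E\big[\|\xi\|^{4(\gamma+\alpha)}\big]<\infty$ and, on $\R^d\times[0,T]$,
\[
x\cdot b(x,t)\le c\rho(x),\qquad\|\sigma(x,t)\|_F^2\le c\rho(x)^\alpha .
\]
\end{assumption}

Among other conditions, \citet{RB} require that $\|b\|+\|\sigma\sigma^\top\|_F\le c_1$ and that $\xi$ have sufficiently many moments. This gives Assumption~\ref{ass} with $\alpha=0$ and $c=\sqrt d\,c_1$.

\begin{proof}[Proof of Proposition~\ref{prop:at}]
By \eqref{eq:residual}, one sample of the BSDE loss at $V+h\phi$ is $h^2(M_T^\phi)^2$, which gives (i). One sample of the Feynman--Kac loss there is $(S_V-h\phi(\xi,\tau))^2$, with value $S_V^2$ and derivative $-2S_V\phi(\xi,\tau)$ at $h=0$. Averaging $K$ independent copies gives (ii). For (iii), both residuals in \eqref{eq:residual} have the form $A+S$, with $A=(V-u)(\xi,\tau)$ and $S\in\{S_V,S_{V-u}\}$. Conditioning on $(\xi,\tau)$ gives $\E[(A+S)^2]=\E[A^2]+\V[S]$, from which all claims in (iii) follow.
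\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{The bound.} By \eqref{eq:residual}, one sample of the loss at $u+h\phi$ is $(M_T^{V-u}-hM_T^\phi)^2$, whose derivative at $h=0$ is $-2M_T^{V-u}M_T^\phi$. Since $\|\sigma^\top\nabla_xv\|\le\|\sigma\|_F\|\nabla_xv\|$, Lemma~\ref{lem:square} and the hypotheses give
\[
\E\big[(M_T^{V-u})^4\big]\le\varepsilon^4(2+18TI),\qquad
\E\big[(M_T^{\phi})^4\big]\le\kappa^4(2+18TI).
\]
By independence of the samples and the Cauchy--Schwarz inequality,
\[
\V\left[\frac{\delta}{\delta u}\mathcal L^{(K)}_{\mathrm{BSDE}}(u;\phi)\right]
\le\frac4K\E\big[(M_T^{V-u}M_T^\phi)^2\big]
\le\frac{4(2+18TI)\,\varepsilon^2\kappa^2}{K}.
\]

\emph{Finiteness of $I$.} Let $q\coloneqq2(\gamma+\alpha)$, $\psi\coloneqq\rho^q$ and $\lambda\coloneqq c(3q+2q^2)$. Assumption~\ref{ass} gives $\|\sigma\|_F^4(1+\|x\|^\gamma)^4\le16c^2\psi$ and
\[
L\psi=q\rho^{q-1}\big(2x\cdot b+\|\sigma\|_F^2\big)+2q(q-1)\rho^{q-2}\|\sigma^\top x\|^2\le\lambda\psi .
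\]
The nonnegative process
\[
Y_s\coloneqq(T-s)e^{\lambda(T-s)}\psi(X_s)+\int_\tau^s\psi(X_r)\dd r
\]
therefore has drift at most $(1-e^{\lambda(T-s)})\psi(X_s)\le0$. Lemma~\ref{lem:drift} with $f=0$ yields
\[
I\le16c^2\E[Y_T]\le16c^2\,Te^{\lambda T}\E[\psi(\xi)]<\infty.\qedhere
\]
\end{proof}

\end{document}
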